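\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\done}{$\blacksquare$\medskip}

\title[Smooth Approximation of Resampling Distributions]{The Exact Limit of Smooth Approximations to Resampling Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

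\begin{document}

\begin{abstract}
The bootstrap distribution of a sample mean is discrete, yet it has Edgeworth expansions of every order. This paper determines how closely any smooth measure can approximate it. For $n$ observations from a mildly regular density on $\R^d$, the smallest error over convex sets is $\exp(-n\min\{\kappa_d,\gamma_d\}+o(n))$, where $\kappa_d$ and $\gamma_d$ are explicit and do not depend on the population. For $d=1$ the exponent is $0.910\ldots$, so the error is exponentially larger than the largest atom. We also show that the modulus of continuity of the bootstrap distribution around convex sets is of order $\eta+\exp(-n\gamma_d+o(n))$, simultaneously at all widths $\eta\le1$. The bounds are two-sided and uniform in $P$.

\medskip
\noindent\textsc{Key words.} Bootstrap; Edgeworth Expansion; Cram\'er Condition; Empirical Characteristic Function; Convex Sets

\medskip
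\noindent\textsc{AMS 2020 Classification: 62E20, 62G09, 60E10, 60F10, 52A22}
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^d$ with distribution $P$, sample mean $\overline X_n$, and sample covariance
\[
\hat V_n\equiv\frac1n\sum_{i=1}^n(X_i-\overline X_n)(X_i-\overline X_n)'.
\]
Draw $X_1^*,\dots,X_n^*$ with replacement from the sample. The object of this paper is the conditional distribution $Q_n$, given the sample, of
\[
\frac1{\sqrt n}\sum_{i=1}^n\hat V_n^{-1/2}(X_i^*-\overline X_n).
\]

An empirical measure never satisfies the Cram\'er condition. Even so, $Q_n$ has an Edgeworth expansion with error $O(n^{-(s-2)/2})$ for each fixed $s$ when $P$ is regular enough (\cite{Singh}; \cite{Hall}, Chapter 5). \cite{Song} studied such expansions uniformly in $P$, by way of the weak Cram\'er condition of \cite{AP}. His Corollary 3.1 uses them to bound the modulus of continuity
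\[
\omega_n(\eta)\equiv\sup_{A\text{ convex}}\big(Q_n(A^\eta)-Q_n(A)\big)
\]
by a multiple of $\eta+n^{-(s-2)/2}$, where $A^\eta$ is the $\eta$-enlargement of $A$. Since $s$ is arbitrary, these bounds do not say where the discreteness of $Q_n$ begins to matter. How small can the error of a smooth approximation be, and down to which $\eta$ is $\omega_n(\eta)$ linear? As far as we know, the only available lower bound is the mass $n!/n^n=e^{-n+o(n)}$ of the largest atom (\cite{Hall}, Appendix I).

We answer both questions, with exact exponential rates in every dimension. There turn out to be just two obstructions to smoothness. First, the empirical characteristic function has peaks at exponentially large frequencies, and each peak puts a small wave into $Q_n$. This gives an error $e^{-\kappa_dn}$, which is seen by half-spaces. Second, the boundary of a convex set can pass through many atoms, of total mass $e^{-\gamma_dn}$. The best approximation error is the larger of these two quantities, while $\omega_n$ is affected only by the second. Numerical evaluation of the constants shows that the waves dominate for $d\le23$ and the atoms for $d\ge24$.

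Several related results should be mentioned. For a fixed discrete distribution, the Edgeworth expansion breaks down at a polynomial order because of peaks of the characteristic function; see \cite{Bobkov} and \cite{DF}. Sums of Bernoulli variables with random real or integer coefficients have been studied at exponentially small scales by \cite{BCP}, \cite{Tikhomirov} and \cite{JSS}. The small ball estimates in the last two papers are counterparts of our upper bound for $\omega_n$ with $d=1$. The exponent $(d-1)/(d+1)$ that enters $\gamma_d$ is familiar from the discrepancy of point sets over convex sets (\cite{Schmidt}, \cite{Stute}).

The main difficulty is that the roughly $4^n$ atoms of $Q_n$ are linear functions of only $n$ random vectors. The same difficulty arises for random linear hashing, where uniform equidistribution results are known (\cite{DD}, \cite{PB}, \cite{Doron}). We need the exact exponential size of the deviation, which differs from what independent atoms would give. We obtain it from a moment inequality of Rosenthal type (Lemma \ref{lem:moment}), combined with the cap covering theorem of \cite{BL}.

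\section{The Cram\'er Condition for Empirical Measures}

\subsection{The Collection of Distributions}

\begin{definition}
For $a\in(0,1]$ and $\Lambda\ge1$, let $\mathscr P\equiv\mathscr P(a,\Lambda)$ consist of the distributions $P$ on $\R^d$ that satisfy $\E_P\|X_1\|^a\le\Lambda$ and have a density $f_P$ with
\begin{equation}\label{eq:class}
\int|f_P(x+h)-f_P(x)|\,dx\le\Lambda\|h\|^a\quad\text{for all }h\in\R^d.
\end{equation}
\end{definition}

The density may have jumps and poles. For example, the uniform, gamma, beta and Student distributions all qualify for some $(a,\Lambda)$.\footnote{Some assumption of this kind is needed. Propositions 3.2 and 3.3 of \cite{Song} are stated under conditions that allow Bernoulli data. For such data the empirical characteristic function equals one on $2\pi\Z$, so the weak Cram\'er condition fails, and $Q_n$ has atoms of order $n^{-1/2}$. We do not use those propositions.} Let $\varphi_P$ be the characteristic function of $P$. Taking $h=\pi t/\|t\|^2$ in (\ref{eq:class}) gives
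\begin{equation}\label{eq:decay}
|\varphi_P(t)|\le\tfrac12\Lambda(\pi/\|t\|)^a,
\end{equation}
which is at most $1/4$ when $\|t\|\ge R\equiv\pi(2\Lambda)^{1/a}$.

\subsection{The Peaks of the Empirical Characteristic Function}

Let $I_0,I_1$ be the modified Bessel functions, so that $I_0(\lambda)=\E e^{\lambda\cos U}$ for a uniform angle $U$. The large deviation rate function of $\cos U$ is
\[
J(r)\equiv\sup_{\lambda\ge0}\{\lambda r-\log I_0(\lambda)\}.
\]
It is an increasing bijection from $[0,1)$ to $[0,\infty)$. Define $r(\alpha)\in[0,1)$ by $J(r(\alpha))=d\alpha$, and let $\varphi_n(t)\equiv n^{-1}\sum_{i=1}^ne^{\ii t'X_i}$.

\begin{proposition}\label{prop:peaks}
Let $\alpha,\eps>0$. There are $c>0$ and $n_0$, depending only on $(d,a,\Lambda,\alpha,\eps)$, such that for $n\ge n_0$ and $P\in\mathscr P$, with probability at least $1-e^{-cn}$,
\[
r(\alpha)-\eps\le\sup_{\|t\|\le e^{\alpha n}}|\varphi_n(t)-\varphi_P(t)|\le r(\alpha)+\eps.
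\]
\end{proposition}

Thus the empirical measure obeys a Cram\'er bound on every exponentially long range of frequencies, with a universal constant. \cite{CT} showed that uniform consistency of $\varphi_n$ holds on subexponential ranges and can fail on exponential ones. The proposition is a law of Erd\H os--R\'enyi type which gives the size of this failure.

\section{Smoothness of Resampling Distributions}

\subsection{The Best Smooth Approximation}

We use a generous notion of smoothness. Write $\hat G(t)\equiv\int e^{\ii t'x}G(dx)$.

\begin{definition}
Let $\mathscr S_n$ be the set of finite signed measures $G$ on $\R^d$ such that $|\hat G(t)|\le e^{n/4}(1+\|t\|)^{-d-2}$ for all $t$. For a collection $\mathscr A$ of sets, let
\[
\Delta_n(\mathscr A)\equiv\inf_{G\in\mathscr S_n}\sup_{A\in\mathscr A}|Q_n(A)-G(A)|.
\]
\end{definition}

The infimum is taken after the sample is seen, so $G$ may depend on the data in any way. Let $\mathscr H_d$ denote the closed half-spaces and $\mathscr C_d$ the convex sets. With $q_d\equiv(d+1)/(d-1)$, define
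\[
\kappa_d\equiv\min_{0<r<1}\left\{\frac{J(r)}d-\log r\right\},\qquad
\gamma_d\equiv1-\frac1{q_d}\min_{z>0}\log\sum_{k=0}^\infty\frac{z^{k-1}}{(k!)^{q_d}},
\]
where for $d=1$ we set $q_1\equiv\infty$ and $\gamma_1\equiv1$. Put $\beta_d\equiv\min\{\kappa_d,\gamma_d\}$.

\begin{theorem}\label{thm:approx}
Let $\eps>0$. There are $c>0$ and $n_0$, depending only on $(d,a,\Lambda,\eps)$, such that for $n\ge n_0$ and $P\in\mathscr P$, on an event of probability at least $1-e^{-cn}$,
\[
e^{-(\kappa_d+\eps)n}\le\Delta_n(\mathscr H_d)\le e^{-(\kappa_d-\eps)n}
\quad\text{and}\quad
e^{-(\beta_d+\eps)n}\le\Delta_n(\mathscr C_d)\le e^{-(\beta_d-\eps)n}.
\]
\end{theorem}

In particular, $-n^{-1}\log\Delta_n(\mathscr C_d)\to\beta_d$ almost surely. Both upper bounds are attained by the measure $G_n$ given by
\begin{equation}\label{eq:Gn}
\hat G_n(t)\equiv\hat Q_n(t)\,\chi\big(\hat V_n^{-1/2}t/(R\sqrt n)\big),
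\end{equation}
where $\chi$ is a fixed cutoff function specified in Section 4. Hence smoothing $Q_n$ at the scale $n^{-1/2}$ is already optimal. Some numerical values follow; they play no role in the proofs.
\[
\begin{array}{c|ccccc}
d&1&2&3&23&24\\\hline
\kappa_d&0.910&0.628&0.488&0.1081&0.1045\\
\gamma_d&1&0.815&0.628&0.1083&0.1040
\end{array}
\]

The density of an Edgeworth expansion is a polynomial times the standard normal density $\phi$. The next result shows that one cannot pass the rate $\beta_d$ by letting the order grow or by changing the coefficients.

\begin{corollary}\label{cor:edge}
There is $c_0>0$, depending only on $d$, such that for large $n$, on the event of Theorem \ref{thm:approx}, every real polynomial $\Pi$ of degree at most $e^{c_0n}$ satisfies
\[
\sup_{A\in\mathscr C_d}\Big|Q_n(A)-\int_A\Pi(x)\phi(x)\,dx\Big|\ge e^{-(\beta_d+\eps)n}.
\]
\end{corollary}

\subsection{The Modulus of Continuity}

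For $\bar\rho>0$, let $\mathscr E_n(\bar\rho)$ be the event that $n^{-1}\sum_{i=1}^n\|X_i-\overline X_n\|^3\le\bar\rho$.

\begin{theorem}\label{thm:mod}
Let $\eps,\bar\rho>0$. There are $C$, depending only on $(d,a,\Lambda,\bar\rho)$, and $c>0$ and $n_0$, depending also on $\eps$, such that for $n\ge n_0$ and $P\in\mathscr P$, on an event of probability at least $P(\mathscr E_n(\bar\rho))-e^{-cn}$,
\[
\max\{\eta/7,\,e^{-(\gamma_d+\eps)n}\}\le\omega_n(\eta)\le C\eta+e^{-(\gamma_d-\eps)n}\quad\text{for all }\eta\in(0,1].
\]
\end{theorem}

When $\gamma_d>\kappa_d$, the modulus stays linear at widths far below the error of every smooth approximation. In those dimensions Theorem \ref{thm:mod} cannot be deduced from a uniform error bound for an expansion.

Both theorems leave factors $e^{o(n)}$ undetermined. They do not cover the bootstrap $t$-statistic, because a vector $(W,W^2)$ has no density.

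\section{Proofs}

We begin with conventions. The integer $n$ is large, $\eps>0$ is small and fixed, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin. Unspecified constants $C$, and those implied by $\asymp$, depend only on $(d,a,\Lambda)$. We write $x\lesssim y$ if $x\le e^{o(n)}y$, uniformly over $P\in\mathscr P$ and over the sets and functions in question. A quantity is \emph{negligible} if it is uniformly $O(e^{-bn})$ for every $b$. It suffices to prove the theorems with a constant multiple of $\eps$ in place of $\eps$.

Fix any sequence $\delta=\delta_n\in(0,1/n]$ with $1/\delta\lesssim1$. Call an event \emph{likely} if it fails with probability $O(n\delta^a)$, uniformly in $P$. This includes events that fail with exponentially small probability. It is enough to show that the conclusions of our results, which do not involve $\delta$, are likely for every such sequence. Indeed, suppose that the worst failure probability $\pi_n$ were $e^{-o(n)}$ along a subsequence. Choosing $\delta=(\pi_n/n^2)^{1/a}$ along it would give $\pi_n=O(\pi_n/n)$, a contradiction.

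By Markov's inequality it is likely that
\begin{equation}\label{eq:max}
\max_i\|X_i\|\le1/\delta.
\end{equation}
By (\ref{eq:class}), $P$ is within $C\delta^a$ of $P*N(0,\delta^2\mathrm{Id})$ in total variation. Hence an event is likely if it fails with exponentially small probability in the \emph{Gaussian model}, where the $X_i\sim N(y_i,\delta^2\mathrm{Id})$ are independent, uniformly over $y_1,\dots,y_n\in\R^d$.

Let $X$ be the $d\times n$ matrix with columns $X_i$. Give $\T^n\equiv(\R/2\pi\Z)^n$ its uniform probability measure $\mathsf m$. For a finitely supported function $g$ on $\Z^n$, define
\[
\hat g(\theta)\equiv\sum_wg(w)e^{\ii w'\theta},\qquad\mu_g(\psi)\equiv\sum_wg(w)\psi(Xw).
\]
Thus $\mu_g$ is a measure on $\R^d$ with $\hat\mu_g(t)=\hat g(X't)$. Norms of $g$ refer to counting measure, and norms of $\hat g$ to $\mathsf m$.

Let $p(w)\equiv n!/(n^nw_1!\cdots w_n!)$ be the multinomial probability function. Its support $\mathcal W$ has at most $4^n$ points. The measure $\mu\equiv\mu_p$ is the conditional law of $\sum_iX_i^*$, and is the image of $Q_n$ under $x\mapsto n\overline X_n+\sqrt n\hat V_n^{1/2}x$. With $\bar e(\theta)\equiv n^{-1}\sum_je^{\ii\theta_j}$, we have $\hat p=\bar e^{\,n}$ and $\bar e(X't)=\varphi_n(t)$. Finally, put
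\[
H\equiv e^{-\kappa_dn},\qquad\Gamma_q\equiv\|p\|_q.
\]

\subsection{The Weights and the Peaks}

\begin{lemma}\label{lem:weights}
(i) $\mathsf m\{|\bar e|>r\}\le\pi n\exp(-nJ(r\cos(1/n)))$ for $0<r<1$.

(ii) $\Gamma_\infty\le\|\hat p\|_d\lesssim H$. In particular, $\kappa_d\le1$.

(iii) $\Gamma_{q_d}=e^{-\gamma_dn+o(n)}$.
\end{lemma}

\pf{Proof} (i) The argument of $\bar e$ is uniform and independent of $|\bar e|$. Hence $\mathsf m\{|\bar e|>r\}\le\pi n\,\mathsf m\{\operatorname{Re}\bar e>r\cos(1/n)\}$, and Chernoff's bound applies.

(ii) Since $J(r)\ge d\kappa_d+d\log r$, part (i) gives $\mathsf m\{|\bar e|>r\}\le Cnr^{-dn}H^d$. Integrating against the derivative of $r^{dn}$ over $[e^{-\kappa_d},1]$ yields $\|\hat p\|_d^d\le H^d+Cn^2H^d$. Also $e^{-n}\le n!/n^n=\Gamma_\infty\le\|\hat p\|_1\le\|\hat p\|_d$.

(iii) For $d=1$ this is Stirling's formula. Otherwise let $q=q_d$, and let $z$ be the minimizer in the definition of $\gamma_d$. The law on $\{0,1,\dots\}$ with weights proportional to $z^k/(k!)^q$ has mean one. If $S$ is a sum of $n$ independent variables with this law, then
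\[
\Gamma_q^q=\Big(\frac{n!}{n^n}\Big)^q\Big(\sum_k\frac{z^{k-1}}{(k!)^q}\Big)^n\Pr\{S=n\}.
\]
The last probability is of order $n^{-1/2}$ by the local limit theorem. \done

We need a polynomial substitute for the indicator of $\{|\bar e|\le r\}$. Let
\[
m_r\equiv\sum_{0\le k\le n^2(r^2+n^{-1/4})}\binom{n^2}{k}|\bar e|^{2k}(1-|\bar e|^2)^{n^2-k}.
\]
This is an even trigonometric polynomial with values in $[0,1]$ and degree at most $n^2$ in each variable. By Hoeffding's inequality,
\begin{equation}\label{eq:mr}
1-m_r\le e^{-2n^{3/2}}\ \text{ if }|\bar e|\le r,\qquad m_r\le e^{-2n^{3/2}}\ \text{ if }|\bar e|^2\ge r^2+2n^{-1/4}.
\end{equation}

\pf{Proof of Proposition \ref{prop:peaks}} Under (\ref{eq:max}), $\varphi_n$ is $\delta^{-1}$-Lipschitz, and $|\varphi_P(t)-\varphi_P(s)|\le2\Lambda\|t-s\|^a$. So for the upper bound we may restrict $t$ to a $\delta^2$-net, which has $\lesssim e^{d\alpha n}$ points. Hoeffding's inequality handles the $e^{o(n)}$ points with $\|t\|\le n$.

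Let $\|t\|>n$. By (\ref{eq:class}), the law of $t'X_1$ modulo $2\pi$ is within $\Lambda(2\pi/n)^a$ in total variation of each of its rotations, and hence of the uniform law. Fix $r(\alpha)<r_1<r_2<1$. Chernoff's bound gives
\[
P\{\operatorname{Re}(e^{\ii\vartheta}\varphi_n(t))>r_1\}\lesssim e^{-nJ(r_1)}
\]
for every angle $\vartheta$. Using finitely many angles, we get $P\{|\varphi_n(t)|>r_2\}\lesssim e^{-nJ(r_1)}$. As $J(r_1)>d\alpha$, a union bound and (\ref{eq:decay}) give the upper bound.

For the lower bound, work in the Gaussian model. Fix $0<r<r(\alpha)$, and let
\[
F\equiv1-m_r,\qquad\mathcal T\equiv\{t\in(n/\delta)\Z^d:0<\|t\|\le e^{\alpha n}\},\qquad Z\equiv\sum_{t\in\mathcal T}F(X't).
\]
The function $F$ has $e^{O(n\log n)}$ Fourier coefficients, each of modulus at most one. Moreover, $|\E\exp(\ii\sum_iz_i'X_i)|\le e^{-n^2/2}$ if the $z_i\in(n/\delta)\Z^d$ are not all zero. So $\E F(X't)$ differs negligibly from $\int F\,d\mathsf m$. This integral is $\gtrsim e^{-nJ(r)}$ by (\ref{eq:mr}) and Cram\'er's theorem. Hence $\E Z$ grows exponentially.

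For the same reason, $F(X't)$ and $F(X's)$ have negligible covariance unless $jt+ls=0$ for some nonzero integers with $|j|,|l|\le n^2$. Each $t$ has at most $4n^4$ such partners $s$, and each of these covariances is at most $\E F(X't)$. Thus $\operatorname{Var}Z\lesssim\E Z$, and it is likely that $Z\ge1$. By (\ref{eq:mr}), this forces $|\varphi_n(t)|>r$ for some $t\in\mathcal T$. For this $t$, $\varphi_P(t)=o(1)$ by (\ref{eq:decay}). \done

\subsection{A Moment Inequality}

For $v>0$, define
\[
N_v(g)\equiv v\|\hat g\|_\infty+\sqrt v\,\|g\|_2+\|g\|_\infty.
\]
The last two terms are what one would expect if the atoms $Xw$ were independent. The next lemma shows that the first term accounts for all the dependence. Grouping tuples by their linear relations is a standard device for random linear maps; the additional ingredient is Step 1.

\begin{lemma}\label{lem:moment}
Fix an even integer $k$. Let $g$ be real and supported in $\{-2n^2,\dots,2n^2\}^n$, and let $\psi:\R^d\to[-1,1]$ be measurable with $\|\psi\|_1\le v$. Then, in the Gaussian model,
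\[
\E\,\mu_g(\psi)^k\lesssim N_v(g)^k.
\]
\end{lemma}

\pf{Proof} If $v>1$, we may pass to $\psi/v$, because $vN_1(g)\le3v\|\hat g\|_\infty\le3N_v(g)$. So assume $v\le1$ and $N_v(g)=1$. Below, $W$ is an $n\times k$ integer matrix with columns $w_1,\dots,w_k$ and row space $\operatorname{row}W\subset\R^k$. The functions $g_1,\dots,g_k$ are complex, are supported in the same box as $g$, and satisfy $N_v(g_j)\le1$.

\emph{Step 1.} We claim that for every rational subspace $V\subset\R^k$,
\begin{equation}\label{eq:multi}
\Big|\sum_{\operatorname{row}W\subset V}\prod_{j=1}^kg_j(w_j)\Big|\le v^{-\dim V}.
\end{equation}
Call a subset of $\{1,\dots,k\}$ independent if the corresponding coordinate functions are linearly independent on $V$, and let $\rk$ be the associated rank. The matroid union theorem (\cite{Oxley}, Chapter 11) states that the maximum of $|S_1|+|S_2|$ over disjoint independent sets equals $\min_F(k-|F|+2\rk F)$. Choose optimal $S_1,S_2,F$. Since $|S_l\cap F|\le\rk F$, equality forces each $S_l\cap F$ to be a basis of $F$, and forces $F^c\subset S_1\cup S_2$.

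Let $V_0\equiv\{z\in V:z_j=0\text{ for }j\in F\}$, viewed as a subspace of $\R^{F^c}$. Its dimension is $\dim V-\rk F$. The coordinates in $S_l\setminus F$ are independent on $V_0$. Extend them to a coordinate basis for $V_0$, and let $D_l\subset F^c$ be the complement of that basis. Then $D_1$ and $D_2$ are disjoint and have size $b\equiv|F^c|-\dim V_0$, and $V_0^\perp$ projects bijectively onto each $\R^{D_l}$. The image $\T_0$ of $V_0^\perp$ in $\T^{F^c}$ is therefore a closed subtorus whose Haar probability projects to the uniform measure on each $\T^{D_l}$.

Fix the columns $(w_j)_{j\in F}$, and suppose that they have an integer completion $W^0$ with rows in $V$. The other completions differ from $W^0$ by matrices with rows in $V_0$. By orthogonality of characters, the sum of $\prod_{j\notin F}g_j(w_j)$ over all completions equals
\[
\int_{\T_0^n}\prod_{j\notin F}\hat g_j(\theta_j)e^{-\ii\theta_j'w_j^0}\,d\theta,
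\]
where the $\theta_j\in\T^n$ are the columns of a matrix with rows in $\T_0$. Bound the factors outside $D_1\cup D_2$ by $1/v$, and apply Cauchy--Schwarz and Parseval to the products over $D_1$ and $D_2$. The integral has modulus at most
\[
v^{-(|F^c|-2b)}\,v^{-b}=v^{-\dim V_0}.
\]
It remains to sum $\prod_{j\in F}|g_j(w_j)|$. The columns in either $S_1\cap F$ or $S_2\cap F$ determine all columns in $F$. Bound the other factors by one, and apply Cauchy--Schwarz to these two groups. The sum is at most $v^{-\rk F}$, which proves (\ref{eq:multi}).

\emph{Step 2.} Let $\mathscr V$ be the family of subspaces spanned by vectors in $\{-2n^2,\dots,2n^2\}^k$. It has at most $(4n^2+1)^{k^2}$ members. The sum over $\operatorname{row}W=V$ equals the sum in (\ref{eq:multi}) minus the sums over $\operatorname{row}W=U$, for $U\in\mathscr V$ with $U\subsetneq V$. Since $v\le1$, induction on the dimension gives
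\begin{equation}\label{eq:exact}
\Big|\sum_{\operatorname{row}W=V}\prod_jg_j(w_j)\Big|\le(1+|\mathscr V|)^{\dim V}v^{-\dim V}\lesssim v^{-\dim V}.
\end{equation}

\emph{Step 3.} Expand
\[
\E\,\mu_g(\psi)^k=\sum_{V\in\mathscr V}\ \sum_{\operatorname{row}W=V}\ \prod_jg(w_j)\ \E\prod_j\psi(Xw_j).
\]
The space $V=\{0\}$ contributes at most one. Fix another $V$, and a coordinate basis $S$ for it. If $\operatorname{row}W=V$, the columns $(w_j)_{j\in S}$ are linearly independent, and the others are combinations of them with coefficients that depend only on $V$. So $\prod_j\psi(Xw_j)=\Psi((Xw_j)_{j\in S})$, where $\Psi$ does not depend on $W$ and $\|\Psi\|_1\le v^{|S|}$.

The Gram matrix of $(w_j)_{j\in S}$ has determinant at least one and trace at most $4kn^5$. Hence the covariance of the Gaussian vector $(Xw_j)_{j\in S}$ has least eigenvalue at least $\zeta^2\equiv\delta^2(4kn^5)^{-k}$. By Fourier inversion,
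\[
\E\prod_j\psi(Xw_j)=(2\pi)^{-d|S|}\int\hat\Psi(-t)\,\E\prod_{j\in S}e^{\ii t_j'Xw_j}\,dt.
\]
The region $\|t\|>n/\zeta$ contributes $\lesssim e^{-n^2/4}$, which stays negligible after summing over the $e^{O(n\log n)}$ matrices $W$. The remaining region has volume $\lesssim1$. There we move the sum over $W$ inside the integral and the expectation. For fixed $t$ and $X$, the functions $g(w)e^{\ii t_j'Xw}$ have the same $N_v$ as $g$. By (\ref{eq:exact}), the contribution of $V$ is $\lesssim v^{|S|}v^{-\dim V}=1$. Summing over $\mathscr V$ completes the proof. \done

Consider any nonrandom family of $e^{O(n)}$ triples $(g,\psi,v)$, with $g$ as in the lemma, $|\psi|\le C$ and $\|\psi\|_1\le Cv$. Markov's inequality with a large fixed $k$ shows that it is likely that
\begin{equation}\label{eq:union}
|\mu_g(\psi)|\le e^{\eps n}N_v(g)\quad\text{for every triple in the family.}
\end{equation}

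\subsection{A Decomposition of Convex Sets}

Fix an even smooth function $\chi:\R^d\to[0,1]$ that equals one on $B(1)$, vanishes outside $B(2)$, and satisfies $|\hat\chi(x)|\le C\exp(-\|x\|^{1/2}/C)$. (Convolve the indicator of $B(3/2)$ with a symmetrized kernel from Section 10 of \cite{BR}.) Let $\varrho\equiv n^4/\delta$, so that $\varrho\lesssim1$.

A \emph{grid ellipsoid} is a set $z+LB(1)$, where $L$ is invertible and the entries of $z$ and $L$ lie in $5^{-n}\Z\cap[-e^n,e^n]$. Write $\chi_{z,L}(x)\equiv\chi(L^{-1}(x-z))$. For a large constant $C_1=C_1(d)$, a \emph{bump} is a function
\[
\psi=\chi_{z,L}\prod_{i=1}^l(1-\chi_{z_i,L_i}),\qquad l\le C_1,\quad\|L_i^{-1}L\|\le C_1,\quad\|L^{-1}\|\le5^n,
\]
formed from grid ellipsoids. Its \emph{size} is $v\equiv|\det L|$ and its \emph{frequency} is $T\equiv\|L^{-1}\|$. Note that $v\ge T^{-d}\ge5^{-dn}$, and that there are $e^{O(n)}$ bumps. The derivatives of $y\mapsto\psi(z+Ly)$ of each fixed order are uniformly bounded. Hence $|\hat\psi(t)|\le C_bv(1+\|L't\|)^{-b}$ for every $b$, and so
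\begin{equation}\label{eq:tail}
\|\hat\psi\|_1\le C,\qquad\int_{\|t\|>Te^{\eps n}}|\hat\psi(t)|\,dt\ \text{ is negligible.}
\end{equation}

For a bounded convex set $A$ and $x\in A$, let $M(x)\equiv(\bar A-x)\cap(x-\bar A)$ be the centered Macbeath region. Let $u(x)$ be its volume. Its inradius is $\ell(x)\equiv\dist(x,\partial A)$. Writing $\bar A$ as an intersection of half-spaces shows that
\begin{equation}\label{eq:mac}
\tfrac12M(x)\subset M(y)\subset\tfrac32M(x)\quad\text{whenever }y\in x+\tfrac12M(x).
\end{equation}
The level sets of $\ell$ are convex surfaces, and the part of a convex surface inside a ball has no more area than the sphere. The coarea formula therefore gives
\begin{equation}\label{eq:shell}
\vol\{x\in A:\ell(x)\le h,\ \|x-y\|\le\rho\}\le Ch\rho^{d-1}.
\end{equation}

We use the following consequence of the economic cap covering theorem and the bound for the volume of the wet part (\cite{BL}; see \cite{Barany} for a survey). \emph{For a convex body $A\subset\R^d$, $d\ge2$, and $v>0$, the set $\{x\in A:u(x)\le v\}$ can be covered by at most $C(1+\vol(A)/v)^{(d-1)/(d+1)}$ convex subsets of $A$, each of volume at most $Cv$.} The cited results concern small values of $v/\vol(A)$. For the other values, $A$ itself is such a cover.

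Call $(A,q)$ \emph{admissible} if $A\subset B(\varrho)$ and either $A$ is convex and $q=q_d$, or $A$ is a cube and $q=\infty$. We always write $\sigma\equiv1/q$. The next lemma uses a familiar packing of Macbeath regions; see, e.g., \cite{AM}.

\begin{lemma}\label{lem:geom}
Let $(A,q)$ be admissible.

(i) For $4^{-n}\le v\le C\varrho^d$, the set $\{x\in A:u(x)\le v\}$ is covered by $\lesssim v^{-\sigma}$ grid ellipsoids of volume at most $Cv$. Hence its volume is $\lesssim v^{1-\sigma}$.

(ii) There are bumps $\psi_j$, with sizes $v_j$ and frequencies $T_j$, such that
\[
1\{x\in A,\,u(x)\ge4^{-n}\}\le\sum_j\psi_j(x)\le1_A(x),\qquad\sum_j\big(v_j+v_jT_j+v_j^\sigma\big)\lesssim1.
\]
Each $\psi_j$ is supported in a set $U_j\subset A$ on which $u\asymp v_j$ and $\ell$ varies by a factor of at most $3$. The $U_j$ contain pairwise disjoint sets of volume $\asymp v_j$.
\end{lemma}

\pf{Proof} (i) For $q<\infty$, the result just quoted gives a cover by convex sets. (If $A$ has no interior, use $A$ itself.) For $q=\infty$, $A$ is a cube or an interval. In coordinates based at the nearest vertex, $u(x)=2^dx_1\cdots x_d$. So the set is covered by the $O(n^{d-1})$ dyadic boxes anchored at a vertex that have volume in $(v/2,v]$, or by $A$ itself if $\vol(A)\le v$.

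Enclose each covering set in its L\"owner ellipsoid, whose semiaxes are at most $d\varrho$. Raise any semiaxis below $4^{-n}(d\varrho)^{1-d}$ to that value. The volume is still at most $Cv$, and all semiaxes are now exponentially larger than $5^{-n}$. Doubling the ellipsoid and rounding gives a grid ellipsoid that contains the set.

(ii) If $u(x)\ge4^{-n}$, then $\ell(x)\gtrsim4^{-n}$, because $M(x)\subset B(2\varrho)$. Shrink the John ellipsoid of $M(x)$ by the factor $8$, center it at $x$, and round. With $c_1\equiv1/(16\sqrt d)$, this gives a grid ellipsoid such that
\[
x+c_1M(x)\subset z+LB(1),\qquad z+LB(2)\subset x+\tfrac12M(x).
\]
Among such points $x$, choose a maximal family $x_1,x_2,\dots$ for which the sets $x_j+(c_1/4)M(x_j)$ are disjoint. Let $\chi_j$ be the corresponding functions $\chi_{z,L}$, and put
\[
U_j\equiv x_j+\tfrac12M(x_j),\qquad\psi_j\equiv\chi_j\prod_{i<j}(1-\chi_i).
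\]
Then $\sum_j\psi_j=1-\prod_j(1-\chi_j)\le1_A$. If $u(x)\ge4^{-n}$, then $x+(c_1/4)M(x)$ meets some $x_j+(c_1/4)M(x_j)$. By (\ref{eq:mac}), $M(x)\subset3M(x_j)$. Hence $x\in x_j+c_1M(x_j)$ and $\chi_j(x)=1$.

If $U_i$ meets $U_j$, then (\ref{eq:mac}) gives $\frac13M(x_j)\subset M(x_i)\subset3M(x_j)$. The disjoint sets $x_i+(c_1/4)M(x_i)$ for such $i$ lie in $x_j+3M(x_j)$, so their number is bounded. The other factors of $\psi_j$ can be dropped, and thus $\psi_j$ is a bump. The assertions about $U_j$ follow from (\ref{eq:mac}), as does $T_j\asymp1/\ell$ on $U_j$.

By disjointness, $\sum_jv_j\le C\vol(A)\lesssim1$, and by (\ref{eq:shell}),
\[
\sum_jv_jT_j\le C\int_{\{x\in A:\ \ell(x)\ge5^{-n}\}}\frac{dx}{\ell(x)}\lesssim1.
\]
By disjointness and (i), there are $\lesssim v^{-\sigma}$ indices with $v/2<v_j\le v$. Summing over $O(n)$ dyadic values of $v$ gives $\sum_jv_j^\sigma\lesssim1$. \done

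\subsection{The Upper Bounds}

Let $K$ be the function with Fourier transform $\chi(t/R)$. Define
\[
f^\sharp\equiv f-K*f,\qquad\nu\equiv\mu-\mu*K,
\]
so that $\nu(f)=\mu(f^\sharp)$. The measure $G_n$ in (\ref{eq:Gn}) is the standardized version of $\mu*K$.

Define $\alpha_0$ by $r(\alpha_0)=1/3$. Take $\eps$ so small that $r(\alpha_0+2\eps)\le e^{-1}$ and $r(2+2\eps)\le e^{-3\eps}$. It is likely that
\begin{equation}\label{eq:good}
\sup_{R\le\|t\|\le e^{(\alpha+\eps)n}}|\varphi_n(t)|\le r(\alpha+2\eps)\quad\text{for all }\alpha\in[\alpha_0,2].
\end{equation}
To see this, choose $\alpha_1>0$ with $r(\alpha_1)<1/12$. For $R\le\|t\|\le e^{\alpha_1n}$, Proposition \ref{prop:peaks} and (\ref{eq:decay}) give $|\varphi_n(t)|\le1/3$. For larger $t$ we have $\varphi_P(t)=o(1)$, and we apply the proposition to a grid of exponents with spacing $\eps/2$.

From now on, (\ref{eq:max}) and (\ref{eq:good}) are assumed. Applying $|\varphi_n(t)|\ge1-t'\hat V_nt/2$ at $\|t\|=R$, we see that
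\begin{equation}\label{eq:V}
\text{the eigenvalues of $\hat V_n$ lie in }[R^{-2},\delta^{-2}].
\end{equation}

We separate the atoms into light and heavy ones, at a threshold that depends on the size of the bump. The next lemma treats the light atoms.

\begin{lemma}\label{lem:light}
The following is likely. For $q\in\{q_d,\infty\}$ and every bump $\psi$ of size $v$ and frequency $T$, the function $g\equiv p\,1\{p\le\Gamma_qv^\sigma\}$ satisfies
\begin{align}
|\mu_g(\psi^\sharp)|&\lesssim e^{3\eps n}\{v(1+T)H+v^\sigma(H+\Gamma_q)\},\label{eq:light1}\\
|\mu_g(\psi^\sharp)|&\lesssim e^{-2\eps n}v+e^{4\eps n}v^\sigma\Gamma_q.\label{eq:light2}
\end{align}
\end{lemma}

\pf{Proof} Put $\tau\equiv\Gamma_qv^\sigma$, $\alpha\equiv\max\{\alpha_0,n^{-1}\log T\}$, $r\equiv r(\alpha+2\eps)$, and $m\equiv m_r$. If $\alpha=\alpha_0$, then $r^n\le e^{-n}\le H$. Otherwise $r^n\le e^{2\eps n}TH$, by the definition of $\kappa_d$. Thus
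\begin{equation}\label{eq:rn}
r^n\le\min\{e^{2\eps n}(1+T)H,\ e^{-3\eps n}\}.
\end{equation}
By Lemma \ref{lem:weights}(i) and (\ref{eq:mr}),
\begin{equation}\label{eq:m}
\|\hat pm\|_\infty\lesssim r^n,\qquad\|1-m\|_1\lesssim e^{-d\alpha n}\le T^{-d}\le v.
\end{equation}

Let $\tilde g$ be the real function on $\Z^n$ with Fourier transform $\hat gm$. It is supported in the box of Lemma \ref{lem:moment}. The difference
\[
\mu_g(\psi^\sharp)-\mu_{\tilde g}(\psi^\sharp)=(2\pi)^{-d}\int\hat g(X't)\,(1-m(X't))\,(1-\chi(t/R))\,\hat\psi(-t)\,dt
\]
is negligible, by (\ref{eq:mr}), (\ref{eq:tail}) and (\ref{eq:good}). Since $v\ge5^{-dn}$, it can be absorbed in both claimed bounds. By (\ref{eq:union}), it is likely that $|\mu_{\tilde g}(\psi^\sharp)|\le e^{\eps n}N_v(\tilde g)$ for all bumps. It remains to estimate the nonrandom number $N_v(\tilde g)$.

Let $h\equiv p-g$, which vanishes if $q=\infty$. For $q<\infty$ we have $v\Gamma_q^q=\tau^q$, so that $v\|h\|_1\le v\tau^{1-q}\Gamma_q^q=\tau$. Therefore
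\begin{equation}\label{eq:first}
v\|\hat gm\|_\infty\lesssim vr^n+\tau.
\end{equation}
Also $\|\tilde g\|_2\le\|g\|_2$, and $\|\tilde g\|_\infty\le\tau+\|\hat g(1-m)\|_1\lesssim\tau+\sqrt v\|g\|_2$ by (\ref{eq:m}). Hence
\begin{equation}\label{eq:N}
N_v(\tilde g)\lesssim vr^n+\tau+\sqrt v\,\|g\|_2.
\end{equation}
If $q\le2$, then $v\|g\|_2^2\le v\tau^{2-q}\Gamma_q^q=\tau^2$, and both claims follow from (\ref{eq:rn}).

Now let $q>2$, and let $s$ be its conjugate exponent. Then $s=1$, or $s=3/2$ and $d=2$. In either case $s\le d$. By H\"older's inequality and $\|p\|_1=1$,
\[
\sqrt v\,\|g\|_2\le\sqrt v\,\Gamma_q^{s/2}=v^{1-s/2}\tau^{s/2}\le e^{-3\eps n}v+e^{3\eps n}\tau.
\]
With (\ref{eq:N}) and (\ref{eq:rn}), this proves (\ref{eq:light2}). For (\ref{eq:light1}), note that now $\sqrt v\|h\|_2\le\tau$, and that $\|\hat p\|_s\lesssim H$ by Lemma \ref{lem:weights}(ii). Using (\ref{eq:m}),
\begin{align*}
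\sqrt v\,\|\tilde g\|_2&\le(v\|\hat pm\|_\infty)^{1-s/2}(v^\sigma\|\hat p\|_s)^{s/2}+\sqrt v\|h\|_2\lesssim vr^n+v^\sigma H+\tau,\\
\|\tilde g\|_\infty&\le\tau+\|\hat p\|_s\|1-m\|_q+\|h\|_2\|1-m\|_2\lesssim v^\sigma H+\tau.
\end{align*}
Together with (\ref{eq:first}) and (\ref{eq:rn}), these give (\ref{eq:light1}). \done

The heavy atoms cannot be bounded one bump at a time. We treat them together, using the fact that an atom is heavy only for bumps near the boundary.

\begin{lemma}\label{lem:heavy}
The following is likely. Let $(A,q)$ be any admissible pair, with bumps $\psi_j$ as in Lemma \ref{lem:geom}, and let $g_j\equiv p\,1\{p\le\Gamma_qv_j^\sigma\}$. For every set $\mathcal J$ of indices, the function $f\equiv1_A-\sum_{j\notin\mathcal J}\psi_j$ satisfies
\[
\Big|\nu(f)-\sum_{j\in\mathcal J}\mu_{g_j}(\psi_j^\sharp)\Big|\lesssim e^{\eps n}\Gamma_q.
\]
\end{lemma}

\pf{Proof} For $w\in\mathcal W$, let $v(w)\equiv\max\{4^{-n},(p(w)/\Gamma_q)^q\}$ if $q<\infty$, and $v(w)\equiv4^{-n}$ if $q=\infty$. Then
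\begin{equation}\label{eq:vw}
\sum_{w\in\mathcal W}v(w)\le2,\qquad p(w)\le\Gamma_qv(w)^\sigma.
\end{equation}
The difference in the lemma equals $\sum_wp(w)(f_w-K*f_w)(Xw)$, where
\[
f_w\equiv1_A-\sum_j\psi_j+\sum_{j\in\mathcal J}\psi_j1\{\Gamma_qv_j^\sigma<p(w)\}.
\]
We have $0\le f_w\le1\{x\in A,\,u(x)\le Cv(w)\}$. Since $K$ is bounded, Lemma \ref{lem:geom}(i) and (\ref{eq:vw}) give
\[
\sum_wp(w)|K*f_w(Xw)|\lesssim\sum_w\Gamma_qv(w)^\sigma v(w)^{1-\sigma}\le2\Gamma_q.
\]
Next, for $0\le l\le2n$, let $\mathcal W_l\equiv\{w\in\mathcal W:2^{-l-1}<v(w)\le2^{-l}\}$. Then $|\mathcal W_l|\le2^{l+2}$, so $N_{2^{-l}}(1_{\mathcal W_l})\le7$. By (\ref{eq:union}), it is likely that, for all $l$, each grid ellipsoid of volume at most $C2^{-l}$ contains $Xw$ for at most $7e^{\eps n}$ vectors $w\in\mathcal W_l$. On this event, Lemma \ref{lem:geom}(i) gives
\[
\sum_{w\in\mathcal W_l}p(w)f_w(Xw)\lesssim\Gamma_q2^{-l\sigma}\cdot2^{l\sigma}\cdot e^{\eps n}.
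\]
Summing over $l$ completes the proof. \done

\pf{Proof of the upper bounds in Theorem \ref{thm:approx}} By (\ref{eq:V}), $\hat G_n$ is supported in a ball of radius $e^{o(n)}$. As $|\hat G_n|\le1$, we have $G_n\in\mathscr S_n$. Since $\mathscr H_d$ and $\mathscr C_d$ are affinely invariant, it suffices to bound $\nu$ on these classes.

Let $\mathcal J$ contain all indices in Lemma \ref{lem:heavy}. Summing (\ref{eq:light1}) by means of Lemma \ref{lem:geom}(ii), we obtain
\[
|\nu(A)|\lesssim e^{3\eps n}(H+\Gamma_q)\quad\text{for every admissible }(A,q).
\]
The measure $\mu$ is supported in $B(n/\delta)$. By the decay of $K$, the total variation of $\nu$ outside $B(\varrho/(4\sqrt d))$ is negligible. So a convex set may be replaced by its intersection with $B(\varrho)$. A half-space that meets the smaller ball may be replaced by a cube in $B(\varrho)$ that agrees with it on that ball. Parts (ii) and (iii) of Lemma \ref{lem:weights} now give both bounds. \done

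\pf{Proof of the upper bound in Theorem \ref{thm:mod}} We work on $\mathscr E_n(\bar\rho)$, and $C$ may now depend on $\bar\rho$. Since $\|\hat V_n^{1/2}\|\le\bar\rho^{1/3}$, it suffices to show that for all convex $D$ and $h>0$,
\begin{equation}\label{eq:goal}
\mu(D^h\setminus D)\le Ch/\sqrt n+e^{5\eps n}\Gamma_q,\qquad q\equiv q_d.
\end{equation}
By (\ref{eq:V}) and the Berry--Esseen theorem for convex sets (\cite{Bentkus}), $Q_n$ is within $C/\sqrt n$ of the standard normal law on $\mathscr C_d$. That law gives mass at most $C\eta$ to the $\eta$-neighborhood of the boundary of a convex set (\cite{BR}, Corollary 3.2). Hence, for all convex $A$ and $b>0$,
\begin{equation}\label{eq:BE}
\mu\{y:\dist(y,\partial A)\le b\}\le C(1+b)/\sqrt n.
\end{equation}
This proves (\ref{eq:goal}) for $h\ge1$.

Let $h<1$. Intersecting $D$ with $B(\varrho/2)$ does not change $\mu(D^h\setminus D)$. After doing so, let $A$ be the closure of $D^h$, and put $S_h\equiv\{x\in A:\ell(x)\le h\}$. Then $D^h\setminus D\subset S_h$. Apply Lemma \ref{lem:heavy} with $\mathcal J\equiv\{j:U_j\cap S_h\ne\varnothing\}$. By Lemma \ref{lem:geom}(ii) and (\ref{eq:shell}),
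\[
1_{S_h}\le f\le1_{S_{3h}}+1\{x\in A,\,u(x)<4^{-n}\},\qquad\sum_{j\in\mathcal J}v_j\le C\vol(S_{3h})\lesssim h.
\]
Summing (\ref{eq:light2}) gives
\begin{equation}\label{eq:nuf}
|\nu(f)|\lesssim e^{-2\eps n}h+e^{4\eps n}\Gamma_q.
\end{equation}

We turn to $(\mu*K)(f)$. The density $\mu*K$ is bounded by $C$. The set $\{x\in A:u(x)<4^{-n}\}$ has volume $\lesssim4^{-n(1-\sigma)}\le\Gamma_q$, where the last step is H\"older's inequality for $\|p\|_1=1$. Applying (\ref{eq:shell}) on dyadic annuli around $y$, and using the decay of $K$, we get
\[
\int_{S_{3h}}|K(x-y)|\,dx\le Ch\,(1+\dist(y,\partial A))^{-2}.
\]
By (\ref{eq:BE}), the $\mu$-integral of the right side is at most $Ch/\sqrt n$. Since $\mu(S_h)\le(\mu*K)(f)+\nu(f)$, these estimates and (\ref{eq:nuf}) prove (\ref{eq:goal}). \done

\subsection{The Lower Bounds}

The next proof adapts the argument with randomly placed spherical caps of \cite{Valtr} and \cite{BD}.

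\begin{lemma}\label{lem:caps}
It is likely that some convex body $A$ has $\mu(\partial A)\gtrsim e^{-(\gamma_d+\eps)n}$.
\end{lemma}

\pf{Proof} For $d=1$, use the atom $w=(1,\dots,1)$. Let $d\ge2$ and $q=q_d$. The positive values of $p$ fall into $O(n\log n)$ dyadic ranges. So there are $p_0>0$ and a set $\mathcal W'$ of $N$ vectors such that $p\ge p_0$ on $\mathcal W'$ and $N^\sigma p_0\gtrsim\Gamma_q$.

Choose $k\asymp N^\sigma$ disjoint caps $E_1,\dots,E_k$ of $B(1)$, of height $N^{-2/(d+1)}/4$ and volume $v\asymp1/N$. Let $Z_i(z)\equiv|\{w\in\mathcal W':Xw\in z+E_i\}|$, so that $\int Z_i\,dz=Nv$. In the Gaussian model, $X(w-\tilde w)$ has density at most $\delta^{-d}$ when $w\ne\tilde w$. Since $\vol(E_i-E_i)\le Cv$,
\[
\E\int Z_i^2\,dz\le v(N+CN^2v\delta^{-d})\lesssim1.
\]
Thus it is likely that $\sum_i\int Z_i^2\,dz\le e^{\eps n}k$. By Cauchy--Schwarz, we then have
\[
\int|\{i:Z_i(z)>0\}|\,dz\ge\frac{(kNv)^2}{e^{\eps n}k}\gtrsim e^{-\eps n}N^\sigma.
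\]
The integrand vanishes outside $B(\varrho)$. So for some $z$, at least $e^{-\eps n-o(n)}N^\sigma$ of the caps $z+E_i$ contain an atom from $\mathcal W'$. Choose one atom in each such cap, and let $A$ be the convex hull of these atoms and $z+B(1/2)$. The base of each cap separates its atom from the rest of this set. Hence all the chosen atoms lie on $\partial A$. \done

\pf{Proof of the lower bound in Theorem \ref{thm:mod}} The interior of the body in Lemma \ref{lem:caps}, after standardization, shows that $\omega_n(\eta)\ge\mu(\partial A)$ for all $\eta>0$. By Chebyshev's inequality, $Q_n\{|x_1|<2\}\ge3/4$. This set is covered by at most $5/\eta$ slabs $\{b<x_1\le b+\eta\}$, so $\omega_n(\eta)\ge3\eta/20\ge\eta/7$. \done

\pf{Proof of the lower bounds in Theorem \ref{thm:approx}} Every $G\in\mathscr S_n$ has a density. Comparing the body of Lemma \ref{lem:caps} with its interior gives $\Delta_n(\mathscr C_d)\ge\mu(\partial A)/2$. Since $\Delta_n(\mathscr C_d)\ge\Delta_n(\mathscr H_d)$, it remains to treat half-spaces.

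Let $r_*=r(\alpha_*)$ attain the minimum that defines $\kappa_d$, so that $\kappa_d=\alpha_*-\log r_*$. With $\lambda\equiv J'(r_*)$, we have $r_*=I_1(\lambda)/I_0(\lambda)$ and $\lambda r_*=d$. The inequality $I_1(\lambda)/I_0(\lambda)\ge\lambda/(1+\sqrt{1+\lambda^2})$ of \cite{Amos} then gives $\lambda^2\le d(d+2)$, that is, $r_*^2\ge d/(d+2)$. Moreover, $J(r)\ge r^2$, because $I_0(\lambda)\le e^{\lambda^2/4}$. Therefore
\begin{equation}\label{eq:star}
r_*\ge3^{-1/2}>e^{-0.55},\qquad(d+2)\alpha_*\ge1.
\end{equation}

Apply Proposition \ref{prop:peaks} at $\alpha_*$ and at $\alpha_*-\eps$, with a sufficiently small tolerance. Together with (\ref{eq:decay}), it shows that it is likely that some $t$ satisfies
\[
e^{(\alpha_*-\eps)n}<\|t\|\le e^{\alpha_*n},\qquad|\varphi_n(t)|\ge r_*e^{-\eps}.
\]
Put $\xi\equiv\sqrt n\hat V_n^{1/2}t$. Then $|\hat Q_n(\xi)|\ge r_*^ne^{-\eps n}$, and $\|\xi\|=\|t\|e^{o(n)}$ by (\ref{eq:V}). Let $\chi_1$ be the restriction of $\chi$ to a coordinate axis, let $\xi_0\equiv\xi/\|\xi\|$, and define
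\[
f(x)\equiv e^{\ii\xi'x}\chi_1(\xi_0'x/n).
\]
Since $\|\hat V_n^{-1/2}(X_i-\overline X_n)\|\le\sqrt n$, the measure $Q_n$ is supported in $B(n)$. Thus $Q_n(f)=\hat Q_n(\xi)$. For $G\in\mathscr S_n$, the rapid decay of $\hat\chi_1$ gives
\[
|G(f)|\le\frac1{2\pi}\int|\hat\chi_1(y)|\,|\hat G(\xi+y\xi_0/n)|\,dy\le Ce^{n/4}\|\xi\|^{-d-2}.
\]
By (\ref{eq:star}), this is $\lesssim e^{-3n/4+(d+2)\eps n}$, and so is less than $|\hat Q_n(\xi)|/2$ when $\eps$ is small. As a function of $\xi_0'x$, $f$ has total variation at most $Cn\|\xi\|$. Integration by parts yields
\[
\sup_{A\in\mathscr H_d}|Q_n(A)-G(A)|\ge\frac{|Q_n(f)-G(f)|}{Cn\|\xi\|}\gtrsim r_*^ne^{-(\alpha_*+\eps)n}=e^{-(\kappa_d+\eps)n},
\]
uniformly over $G\in\mathscr S_n$. \done

\pf{Proof of Corollary \ref{cor:edge}} Let $g\equiv\Pi\phi$, where $\Pi$ has degree less than $k$. We may assume that the supremum in the corollary is at most one. Then the distribution function $F(x)\equiv\int_{y\le x}g(y)\,dy$ satisfies $|F|\le2$.

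The function $g$ is a combination of Hermite functions of degree less than $k$. On such combinations, multiplication by $x_j$ and the derivative $D_j$ raise the degree by at most one and have $L^2$ operator norm at most $\sqrt{2k}$. So for multi-indices with $|\iota|\le d+2$,
\[
\|D^\iota g\|_1\le C\|(1+\|x\|^2)^dD^\iota g\|_2\le Ck^{3d}\|g\|_2.
\]
Integrating by parts,
\[
\|g\|_2^2=\Big|\int F\,D_1\cdots D_dg\Big|\le Ck^{3d}\|g\|_2.
\]
Hence $\|D^\iota g\|_1\le Ck^{6d}$, and $|\hat g(t)|\le Ck^{6d}(1+\|t\|)^{-d-2}$. With $c_0\equiv1/(25d)$, the measure $g(x)\,dx$ belongs to $\mathscr S_n$ for large $n$, and Theorem \ref{thm:approx} applies. \done

\end{document}
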